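# Dilations of the Parameter Space and the Generalization Error of a Trinomial Mixture

Claude

*Autonomous unpublished manuscript*

**Abstract—** A mixture with a redundant component has a degenerate Fisher information matrix, and its generalization error is usually computed by resolving singularities. Matsuda and Watanabe showed in this way that a mixture of two trinomial distributions, trained on $N$ samples from one trinomial distribution, has average Bayes generalization error $3/(2N)+o(1/N)$. We give a short elementary proof. It assumes at least two trials, positive true cell probabilities, and a $C^1$ prior that is positive at some true parameter. Two moments replace the ideal theory and the blowups, and one integration by parts replaces the general asymptotic theory of singular models.

## 1. Introduction

Mixture models are basic examples of singular learning machines, in which many parameters represent one distribution. The standard analysis of such a machine $p(x|\omega)$ starts from its Kullback information relative to the true distribution $q(x)$,

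$$H(\omega)=\sum_x q(x)\log\frac{q(x)}{p(x|\omega)}, \tag{1}$$

and from the zeta function formed with the prior $\varphi$,

$$\zeta(z)=\int H(\omega)^z\varphi(\omega)\,d\omega. \tag{2}$$

Under analyticity and integrability conditions, Watanabe's theory [8], [9] gives the average generalization error as

$$G(N)=\frac{\lambda}{N}+o\Big(\frac1N\Big), \tag{3}$$

where $-\lambda$ is the largest pole of $\zeta$. This theory rests on Hironaka's resolution theorem and on empirical processes.

Matsuda and Watanabe [6] obtained $\lambda=3/2$ for two trinomial components and one true component. They reduce $H$ to a polynomial by ideal theory, apply a weighted blowup with five charts, blow up again, and invoke eq.(3). T. Watanabe and S. Watanabe [12] treated any number of categories, also through eq.(3), and added a large deviation argument for the parameters at which $H$ is infinite. Related computations are those of Kurumadani [5], at nonsingular points of the true parameter set, and of Kariya [4], for mixtures in which one component is fixed at the truth.

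In this paper we reprove the theorem of [6] for at least two trials, positive true cell probabilities, and a $C^1$ prior that is positive at some true parameter. The proof is simpler in two ways. First, the pole $-3/2$ follows from two moments and a one-line volume integral, without ideals or charts (Remark 1). Second, eq.(3) is not needed. We obtain $G(N)$ from Taylor's formula, Hoeffding's inequality and the divergence theorem, and the number $3$ appears as the divergence of an explicit vector field.

Several ingredients are borrowed. The leave-one-out formula is that of Bayes cross-validation [3], [11]. Integration by parts under a posterior is the argument behind the equipartition theorem [2], and partial integration, applied after resolution, gives the equations of states in [10]. Moments of binomial mixtures go back at least to [1], and the link between $\lambda$ and volumes is explained in [9]. Our two vector fields correspond to the merging and the emptying of components studied in [7], and they are joined by the usual logarithmic cutoff. The contribution here is to combine these ideas into a direct proof.

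## 2. Bayes Learning

Let $q(x)>0$ be a probability distribution on a finite set $\mathcal X$, and let $X^N=(X_1,\dots,X_N)$ be independent samples from it.

1. The parameter set $W\subset\mathbf R^d$ is a compact convex polytope with nonempty interior. The model $p(x|\omega)$ and the prior density $\varphi(\omega)\ge0$ are of class $C^1$ on $W$.

2. The likelihood ratio, its integral and the posterior average are
$$L(\omega)=\prod_{i=1}^N\frac{p(X_i|\omega)}{q(X_i)},\qquad Z=\int_W L\varphi\,d\omega,\qquad \langle F\rangle=\frac1Z\int_W FL\varphi\,d\omega .$$

3. The predictive distribution is $p(x|X^N)=\langle p(x|\omega)\rangle$, and
$$G(N)=E\Big[\sum_x q(x)\log\frac{q(x)}{p(x|X^N)}\Big].$$

We abbreviate $p_x=p(x|\omega)$ and $q_x=q(x)$, and put

$$u(\omega)=(p_x-q_x)_{x\in\mathcal X},\qquad B_t=\{\omega\in W:\ |u(\omega)|\le t\},$$

where $|\cdot|$ is the Euclidean norm. Note that $\sum_x u_x=0$. The points of $B_0$ are the *true parameters*. The letter $C$ denotes constants independent of $\omega$, $N$, the samples and the small variables $t,\tau$. We write $F\lesssim F'$ for $F\le CF'$, and $F\asymp F'$ when this holds in both directions.

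## 3. Proposed Method

Instead of resolving $H$, we look for a vector field that approximately rescales $u$. We write $VF$ for the derivative of $F$ along a field $V$.

**Dilation.** A *dilation of degree* $k>0$ is a family of $C^1$ vector fields $V=V_\tau$ on $W$, defined for small $\tau>0$, with the following properties on $B_\tau$.

- (D1) $V$ is tangent to the facets of $W$.
- (D2) $|V|\lesssim\tau^\kappa$ and $|Vu-u|\lesssim\tau^{1+\kappa}$, for a fixed $\kappa>0$.
- (D3) $\operatorname{div}V\to k$ uniformly as $\tau\to0$.

**Example 1** *For a coin with bias $\omega\in[0,1]$ and true bias $\omega^*\in(0,1)$, the field $(\omega-\omega^*)\partial_\omega$ is a dilation of degree $1$.*

**Example 2** *For a coin with bias $1/2+ab$, where $0\le a,b\le1/2$, and true bias $1/2$, both $a\partial_a$ and $b\partial_b$ satisfy $Vu=u$ and have divergence $1$. Each is small on only part of $B_\tau$, so the two must be glued. The same happens in Section 4.*

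**Proposition 1** *In the setting of Section 2, suppose that there is a dilation of degree $k$ and that, for small $t$,*

$$\int_{B_t}\varphi\,d\omega\gtrsim t^k,\qquad \operatorname{vol}(B_t)\lesssim t^k\log\frac1t. \tag{4}$$

*Then $G(N)=k/(2N)+o(1/N)$.*

**Proof.** Put $\tau=N^{-1/2}\log N$ and $\ell=(\log N)^{2/3}$. Call a quantity *negligible* if it is uniformly $O(N^{-r})$ for every $r$. Let $n_x$ be the number of samples equal to $x$, and let $A$ be the event that $|n_x-Nq_x|\le\sqrt N\ell$ for all $x$. By Hoeffding's inequality, $P(A^c)\le2|\mathcal X|e^{-2\ell^2}$, which is negligible.

*Localization.* Assume that $A$ occurs. From $\log y\le2(\sqrt y-1)$ we get

$$\log L\le-N\sum_x(\sqrt{p_x}-\sqrt{q_x})^2+2\sum_x(n_x-Nq_x)\big(\sqrt{p_x/q_x}-1\big)\le-\frac N4|u|^2+C\sqrt N\ell\,|u| .$$

Let $L_i$ be $L$ with its $i$th factor omitted. It obeys the same final bound, since only one count changes, by one. Hence $L$ and $L_i$ are at most $e^{-(\log N)^2/32}$ outside $B_{\tau/2}$, for large $N$.

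Where $|u|\le N^{-1/2}$, the inequality $\log(1+y)\ge y-y^2$ for $|y|\le1/2$ gives

$$\log L\ge\sum_x(n_x-Nq_x)\frac{u_x}{q_x}-C\ge-C\ell .$$

By eq.(4),

$$Z\gtrsim N^{-k/2}e^{-C\ell}. \tag{5}$$

Thus, on $A$, both $L/Z$ and $L_i/Z$ are negligible outside $B_{\tau/2}$. Fix a smooth function $\theta_0:\mathbf R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$. The cutoff $\theta=\theta_0(|u|^2/\tau^2)$ equals $1$ on $B_{\tau/2}$ and is supported in $B_\tau$, where every $p_x$ is bounded away from zero.

*Leaving one sample out.* Put

$$Y_i=\frac1Z\int_W L_i\varphi\,d\omega=\frac{q(X_i)}{p(X_i\,|\,(X_j)_{j\ne i})}.$$

Then $G(N-1)=E[\log Y_N]$. Also $E[1/Y_N]=1$, because a predictive distribution sums to one. For every sample we have $1/Y_N\le C$ and $|\log Y_N|\le CN$. Indeed, $L_N\le C^N$, and $Z\gtrsim2^{-N}$ because the set where $p_x\ge q_x/2$ for all $x$ has positive prior mass. So $A^c$ contributes negligibly to both expectations.

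On $A$, localization gives

$$Y_i-1=\frac1Z\int_W(L_i-L)\varphi\,d\omega=-\Big\langle\theta\,\frac{u_{X_i}}{p_{X_i}}\Big\rangle+\text{negligible}.$$

In particular $Y_i-1=O(\tau)$. Since $2\log y=y-1/y+O(|y-1|^3)$ near $y=1$, and $\tau^3=o(1/N)$,

$$2G(N-1)=E[1_A(Y_N-1/Y_N)]+o(1/N)=E[1_A(Y_N-1)]+o(1/N).$$

The event $A$ is symmetric in the samples, so $Y_N$ may be replaced by any $Y_i$. Summing over $i$ gives

$$2N\,G(N-1)=E[1_AS]+o(1),\qquad S=-\Big\langle\theta\sum_x n_x\frac{u_x}{p_x}\Big\rangle. \tag{6}$$

*Integration by parts.* Let $V=V_\tau$ and $v=Vu-u$, so that $\sum_xv_x=0$. On the event $A$ and the set $B_\tau$ we have $|n_x-Np_x|\lesssim N\tau$. By (D2),

$$V\log L-\sum_xn_x\frac{u_x}{p_x}=\sum_x(n_x-Np_x)\frac{v_x}{p_x}=O(N\tau^{2+\kappa})=o(1).$$

Hence $S=-\langle\theta\,V\log L\rangle+o(1)$. By (D1), the field $\theta L\varphi V$ has no flux through $\partial W$, and the divergence theorem gives

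$$-\langle\theta\,V\log L\rangle=\langle\theta\operatorname{div}V\rangle+\langle V\theta\rangle+\frac1Z\int_W\theta L\,V\varphi\,d\omega .$$

On $A$, the first term is $k+o(1)$ uniformly, by (D3) and localization. The second is negligible, because $V\theta$ is bounded and vanishes on $B_{\tau/2}$. For the third, use $|V\varphi|\lesssim\tau^\kappa$, eq.(5), and $E[L(\omega)]=1$. The expectation of its absolute value over $A$ is at most

$$C\tau^\kappa\operatorname{vol}(B_\tau)\,N^{k/2}e^{C\ell}\le N^{-\kappa/2+o(1)} .$$

Therefore $E[1_AS]\to k$, and eq.(6) proves the proposition. ∎

## 4. Application to Mixture of Multinomial Distributions

Let $\mathcal X$ be the set of triples $x=(x_1,x_2,x_3)$ of nonnegative integers with sum $m$. Let $q_1,q_2,q_3$ be the true cell probabilities. We measure the cell probabilities of a component from these values, and write

$$f(b)_x=\frac{m!}{x_1!\,x_2!\,x_3!}(q_1+b_1)^{x_1}(q_2+b_2)^{x_2}(q_3-b_1-b_2)^{x_3}.$$

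Here $b$ ranges over the triangle $\Delta=\{b\in\mathbf R^2: b_1\ge-q_1,\ b_2\ge-q_2,\ b_1+b_2\le q_3\}$.

**Theorem 1** *Let $m\ge2$ and $q_1,q_2,q_3>0$. Let the true distribution be $q=f(0)$, and let the learning machine be*

$$p(\cdot|\omega)=af(b)+(1-a)f(c),\qquad\omega=(a,b,c)\in[0,1]\times\Delta\times\Delta .$$

*If the prior density is of class $C^1$ on this parameter set and is positive at some true parameter, then*

$$G(N)=\frac3{2N}+o\Big(\frac1N\Big).$$

This is Theorem 1 of [6], where the prior is of class $C_0^\infty$. The conditions on $m$, on the $q_j$ and on positivity of the prior are tacit in [6]. They are written out in [12], with the prior positive everywhere. Our prior may vanish on the boundary of the parameter set, or be positive there.

**Proof.** The map $(a,b,c)\mapsto(1-a,c,b)$ preserves the model and Lebesgue measure. We may therefore take $W=[0,1/2]\times\Delta\times\Delta$, with the prior $\varphi(a,b,c)+\varphi(1-a,c,b)$. This prior satisfies the same hypotheses and gives the same predictive distribution, and we again call it $\varphi$. We verify the assumptions of Proposition 1 with $k=3$.

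*Two moments.* Put $h=ab+(1-a)c$ and $R(b)=f(b)-f(0)-f'(0)b=O(|b|^2)$. Then

$$u=f'(0)h+aR(b)+(1-a)R(c). \tag{7}$$

For $j=1,2$, the first two factorial moments of a binomial distribution give

$$\sum_xx_ju_x=mh_j,\qquad\sum_xx_j(x_j-1)u_x=m(m-1)\big(2q_jh_j+ab_j^2+(1-a)c_j^2\big).$$

These identities bound $|h|+a|b|^2+(1-a)|c|^2$ by $C|u|$, and eq.(7) gives the reverse bound. Since $a\le1/2$, we have $|c|\le2|h|+2a|b|$, so $|c|^2\lesssim|h|+a|b|^2$. Hence

$$|u|\asymp|h|+a|b|^2\quad\text{on }W. \tag{8}$$

*Volumes.* The change of variables $(a,b,c)\mapsto(a,b,h)$ has Jacobian $(1-a)^2\in[1/4,1]$. As $b$ and $h$ are two-dimensional, eq.(8) gives

$$\operatorname{vol}(B_t)\lesssim t^2\int_0^{1/2}\min(1,t/a)\,da\lesssim t^3\log\frac1t .$$

Let $(a^*,b^*,c^*)$ be a true parameter at which $\varphi>0$. By eq.(8), $c^*=0$, and $a^*=0$ or $b^*=0$. For a small fixed $\eta>0$, take the corresponding subset of $W$,

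$$\{a\le t,\ |b-b^*|\le\eta,\ |h|\le t\}\qquad\text{or}\qquad\{|a-a^*|\le\eta,\ |b|^2\le t,\ |h|\le t\}.$$

For small $t$ this set lies in $B_{Ct}$ and has volume $\asymp t^3$, and $\varphi\gtrsim1$ on it. This proves eq.(4).

*The dilation.* On $B_\tau$, eq.(8) gives $|h|\lesssim\tau$, $a|b|^2\lesssim\tau$ and $|c|\lesssim\tau^{1/2}$. Define

$$V_0=\tfrac12(b+h)\cdot\partial_b+\tfrac12(c+h)\cdot\partial_c,\qquad V_1=a\,\partial_a+c\cdot\partial_c .$$

The first field scales the mean and the covariance of the mixing distribution. The second scales the weight of one component and the displacement of the other. Their divergences agree:

$$\operatorname{div}V_0=(1+a)+(2-a)=3,\qquad\operatorname{div}V_1=1+2=3.$$

We have $V_0h=h$, $R'(b)=O(|b|)$ and $R'(b)b=2R(b)+O(|b|^3)$. So eq.(7) gives

$$|V_0u-u|\lesssim a|b|^3+|c|^3+|h|(|b|+|c|).$$

On the part of $B_\tau$ where $|b|\le\tau^{1/5}$, it follows that $|V_0u-u|\lesssim\tau^{6/5}$ and $|V_0|\lesssim\tau^{1/5}$.

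Direct differentiation gives

$$V_1u-u=f(0)-f(c)+(1-a)f'(c)c=O(|c|^2+a|c|).$$

On the part of $B_\tau$ where $|b|\ge\tau^{1/4}$, we have $a\lesssim\tau^{1/2}$ and $|c|\lesssim\tau+\tau/|b|\lesssim\tau^{3/4}$. There $|V_1u-u|\lesssim\tau^{5/4}$ and $|V_1|\lesssim\tau^{1/2}$.

Fix a smooth function $\chi_0:\mathbf R\to[0,1]$ equal to $1$ on $(-\infty,1/5]$ and to $0$ on $[1/4,\infty)$. Put

$$\chi(b)=\chi_0\Big(\frac{\log|b|}{\log\tau}\Big),\qquad V=(1-\chi)V_0+\chi V_1,$$

with $\chi(0)=0$. Then $\chi=0$ for $|b|\le\tau^{1/4}$ and $\chi=1$ for $|b|\ge\tau^{1/5}$. The estimates above give (D2) with $\kappa=1/5$.

Where $\nabla\chi\neq0$ in $B_\tau$, we have $|h|\lesssim|b|$ and $|\nabla\chi|\lesssim1/(|b|\log(1/\tau))$. Hence

$$\operatorname{div}V=3-\tfrac12(b+h)\cdot\nabla\chi=3+O\Big(\frac1{\log(1/\tau)}\Big),$$

which is (D3).

It remains to check (D1). The $a$-component $\chi a$ of $V$ vanishes at $a=0$. It also vanishes at $a=1/2$, where $|b|\lesssim\tau^{1/2}$ and so $\chi=0$. If $b\in\partial\Delta$, then $\chi=1$ and $V$ has no $b$-component. The facets with $c\in\partial\Delta$ do not meet $B_\tau$. Proposition 1 now gives the theorem. ∎

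**Remark 1** *A reader who accepts eq.(3), as [6] does, needs neither Section 3 nor the vector fields.* We have $H\gtrsim|u|^2$ on $W$ by Pinsker's inequality, and $H\lesssim|u|^2$ for small $|u|$. Summing the upper volume bound over the shells $B_{2^{-j}}\setminus B_{2^{-j-1}}$ shows that eq.(2) converges for $-3/2<z<0$. It diverges at $z=-3/2$, because $\int_{B_t}|u|^{-3}\varphi\,d\omega\gtrsim1$ while $\operatorname{vol}(B_t)\to0$. By Landau's theorem, the Mellin transform of a positive measure is singular at its abscissa of convergence, so the largest pole is $-3/2$. This computation needs only a bounded prior that is bounded away from zero near one true parameter.

## 5. Conclusion

Under the assumptions of Theorem 1, we derived the generalization error $3/(2N)+o(1/N)$ of the two-component trinomial mixture without resolution of singularities. With $n$ categories, the fields $V_0$ and $V_1$ have divergences $3(n-1)/2$ and $n$, and the smaller of these is the value of $2\lambda$ found in [12]. They coincide only for $n=3$, which is why they can be glued into one dilation. Extending the method to unequal divergences, and to more components, is left open.

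## References

[1] W. R. Blischke, "Moment estimators for the parameters of a mixture of two binomial distributions," *Annals of Mathematical Statistics*, vol.33, no.2, pp.444–454, 1962.

[2] S. Davis, G. Gutiérrez, "Applications of the divergence theorem in Bayesian inference and MaxEnt," arXiv:1602.02544, 2016.

[3] A. E. Gelfand, D. K. Dey, H. Chang, "Model determination using predictive distributions with implementation via sampling-based methods," *Bayesian Statistics 4*, pp.147–167, 1992.

[4] N. Kariya, "Resolving structure in singular Bayesian learning: sample insertion, thermodynamic geometry, and higher-order response," arXiv:2612.41807.

[5] Y. Kurumadani, "Real log canonical thresholds at non-singular points," arXiv:2408.13030, 2024.

[6] T. Matsuda, S. Watanabe, "Weighted blowups of Kullback information and application to multinomial distributions," *International Symposium on Nonlinear Theory and its Applications (NOLTA'08)*, Budapest, 2008.

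[7] J. Rousseau, K. Mengersen, "Asymptotic behaviour of the posterior distribution in overfitted mixture models," *Journal of the Royal Statistical Society B*, vol.73, pp.689–710, 2011.

[8] S. Watanabe, "Algebraic analysis for non-identifiable learning machines," *Neural Computation*, vol.13, no.4, pp.899–933, 2001.

[9] S. Watanabe, *Algebraic Geometry and Statistical Learning Theory*, Cambridge University Press, 2009.

[10] S. Watanabe, "Equations of states in singular statistical estimation," *Neural Networks*, vol.23, pp.20–34, 2010.

[11] S. Watanabe, "Asymptotic equivalence of Bayes cross validation and widely applicable information criterion in singular learning theory," *Journal of Machine Learning Research*, vol.11, pp.3571–3594, 2010.

[12] T. Watanabe, S. Watanabe, "Asymptotic behavior of Bayesian generalization error in multinomial mixtures," arXiv:2203.06884, 2022.
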